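\documentclass{article}
\usepackage{amsmath, amssymb}

\def\R{\mathbb R}
\def\E{\mathbb E}
\renewcommand{\P}{\mathbb P}
\def\np{n_{\rm pair}}
\def\nind{n_{\rm ind}}
\def\ndd{n_{\rm dd}}
\def\sg{{\rm sg}}
\def\cqfd{\hfill$\blacksquare$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{What pairing is worth when comparing two contaminated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained from the pairing when one tests whether two latent variables, observed with known additive noises, have the same distribution. The noises are independent of each other and of the latent pair, and alternatives are supported in a fixed square. For Gaussian noises we construct alternatives which are detected with $n$ pairs but require two independent samples of size $\exp(c\,n^{1/4}\log n)$, and we prove that no alternative gives a larger gap, up to the value of $c$. The sharp exponent becomes $n^{1/2}\log n$ when only one sample is contaminated, whereas without noise the gap is only quadratic. The data driven test of Pommeret (2011), computed on $N$ pairs with $o(\log N)$ components, suffers the same exponential loss as independent samples. The gain is obtained from one explicit mixed moment inequality, which gives a finite sample test for any noises with known moments.
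\end{abstract}

\textbf{keywords} contaminated data; lower bound; moment inequality; paired samples; two sample test

\section{Introduction}

Pairing is usually seen as a way of reducing the variance of a difference. We show in this paper that, for contaminated data, it can do much more than that, and we determine how much. Following Pommeret (2011, 2013), consider i.i.d. observations from the model
\begin{equation}\label{model}
X=Y+Z \qquad {\rm and}\qquad U=V+W ,
\end{equation}
where the noises $Z$ and $W$ have known moments of all orders. We assume throughout that $(Y,V)$, $Z$ and $W$ are mutually independent. The law $\gamma$ of $(Y,V)$ is unknown. Writing $F$ and $G$ for its marginals, the problem is to test
\begin{equation}\label{hyp}
H_0: F=G \qquad {\rm against}\qquad H_1: F\neq G .
\end{equation}

Pommeret's test is a smooth test in the sense of Neyman (1937). It estimates the differences $\E(Y^i)-\E(V^i)$ without bias and selects their number by the rule of Ledwina (1994). It applies to paired and to independent samples, the dependence entering through a covariance matrix. Within-pair differences are also the basis of the tests of McNemar (1947) and Ghattas et al. (2011) for uncontaminated pairs, and Hang et al. (2026) recently studied calibration and detection when the links between such pairs are lost. For independent samples with Gaussian noise, it is well known that $k$ equal moments make two laws on a bounded interval indistinguishable until the sample size reaches $\exp(c\,k\log k)$ (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2020). One may therefore expect that a comparison of moments cannot be improved by much. To our knowledge, this has not been examined for paired data.

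The expectation turns out to be wrong. Take Gaussian noises and alternatives supported in a fixed square. Among the alternatives that some test detects with $n$ pairs, we look for the one that needs the largest independent samples. There are three situations.
\begin{itemize}
\item \emph{No contamination.} The largest size is of order $n^2$. This elementary case serves as a benchmark.
\item \emph{One contaminated sample.} The logarithm of the largest size is of order $n^{1/2}\log n$. To see where the gain comes from, let $W=0$ and $\E(Z)=0$. Every null law satisfies $-\E(X\,{\rm sign}(U))\le \E|Y|=\E|U|$. If $Y$ and $V$ have opposite signs, the left side equals $\E|Y|$. The pairs then reveal at the parametric rate that $\E|Y|>\E|V|$, although $\E|Y|$ can be estimated only at a logarithmic rate from the first sample alone.
\item \emph{Two contaminated samples.} The logarithm of the largest size is of order $n^{1/4}\log n$. The signs are now hidden, and the previous inequality is replaced by one for a polynomial of degree $18$ in $(Y,V)$.
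\end{itemize}
In the last two situations the lower bound also applies to Pommeret's test computed on $N$ pairs, for every bound $d(N)=o(\log N)$ on the number of components. For a suitable $d(N)$ that test attains the upper bound. This gives the largest possible improvement of its sample size, up to a constant in the exponent.

Our upper bounds borrow an idea from weak KAM theory, where Bernard (2007) and Zavidovique (2010) constructed subsolutions with Lipschitz derivative, the latter by means of the insertion lemma of Ilmanen (1993). Bernard also showed by an example that this regularity is optimal. In our problem it is this regularity that produces the exponent $1/4$.

Section 2 gives the definitions, the main theorem and a way of turning an inequality into a test. Section 3 constructs the inequalities and the alternatives. Section 4 contains the bounds for independent samples and for the data driven test. Section 5 discusses the scope of the results.

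\section{Statistical method}

Fix $\alpha\in(0,1/2)$ and put $I=[-3,3]$; any other compact interval reduces to this one by a change of units. A \emph{null law} is any law on $\R^2$ with equal marginals. An \emph{alternative} is a law on $I^2$ with distinct marginals. The letter $C$ denotes positive constants, which may change from line to line and depend only on $\alpha$ and on the noises.

Let $P_i$ and $Q_i$ be the polynomials of degree $i$ such that $\E P_i(y+Z)=y^i$ and $\E Q_i(v+W)=v^i$. For a polynomial $p(t)=\sum p_it^i$ put
$$D_p=\sum_i p_i\big(P_i(X)-Q_i(U)\big),\qquad\mbox{so that}\qquad \E(D_p)=\int p\,d(F-G),$$
and let $D_{p,s}$ be the value of $D_p$ on the $s$th pair. Pommeret's statistic for $N$ pairs is $T_N(k)=J'\widehat\Sigma^{-1}J$, where $J/\sqrt N$ and $\widehat\Sigma$ are the empirical mean and the empirical second moment matrix of the vector $(P_i(X)-Q_i(U))_{1\le i\le k}$. Equivalently,
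\begin{equation}\label{T}
T_N(k)=\sup_{\deg p\le k}\ \frac{\big(\sum_{s=1}^N D_{p,s}\big)^2}{\sum_{s=1}^N D_{p,s}^2},
\end{equation}
which we also use, with $0/0=0$, when $\widehat\Sigma$ is singular. Let $S_N$ be the smallest maximizer of $T_N(k)-k\log N$ over $1\le k\le d(N)$. The data driven test rejects when $T_N(S_N)$ exceeds the $1-\alpha$ quantile of $\chi^2_1$.

With an alternative $\gamma$ we associate three sample sizes.
\begin{itemize}
\item $\np(\gamma)$ is the least number of pairs for which some test rejects with probability at most $\alpha$ under every null law and at least $1-\alpha$ under $\gamma$.
\item $\nind(\gamma)$ is the corresponding size of two independent samples: the null laws are the products $F'\otimes F'$ and the alternative is $F\otimes G$.
\item $\ndd(\gamma)$ is the least $N_0$ such that the data driven test on $N$ pairs has power at least $1-\alpha$ under $\gamma$ for all $N\ge N_0$.
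\end{itemize}
In the first two definitions the test may be randomized and may depend on $\gamma$. Taking the $X$'s from one half of the pairs and the $U$'s from the other shows that $\np\le 2\nind$. We are interested in the opposite direction, that is, in
$$\Lambda_{\rm ind}(n)=\sup_{\np(\gamma)\le n}\nind(\gamma)\qquad{\rm and}\qquad \Lambda_{\rm dd}(n)=\sup_{\np(\gamma)\le n}\ndd(\gamma),$$
where $\gamma$ ranges over the alternatives. We write $\asymp$ when a ratio stays between two positive constants for large $n$.

\begin{thm}\label{main}
Let $Z$ and $W$ be centered Gaussian variables with known standard deviations $\sigma\ge\tau\ge0$. Then
$$\begin{array}{rcll}
\Lambda_{\rm ind}(n)&\asymp& n^2 & \quad\mbox{if }\ \sigma=\tau=0,\\[2pt]
\log\Lambda_{\rm ind}(n)&\asymp& n^{1/2}\log n & \quad\mbox{if }\ \sigma>\tau=0,\\[2pt]
\log\Lambda_{\rm ind}(n)&\asymp& n^{1/4}\log n & \quad\mbox{if }\ \tau>0 .
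\end{array}$$
When $\sigma>0$, the same lower bound holds for $\log\Lambda_{\rm dd}(n)$ if $d(N)=o(\log N)$, and the same upper bound holds if $d(N)\ge\log N/\log\log N$ for $N\ge3$.
\end{thm}

The proof is completed in Section 4.3.

\begin{rmk}
Assumption (A1) of Pommeret (2011) requires $d(N)^2/\E(\widehat\lambda_{\min})=o(\log N)$, where $\widehat\lambda_{\min}$ is the smallest eigenvalue of $\widehat\Sigma$. Since $\widehat\lambda_{\min}\le\widehat\Sigma_{11}$, it implies $d(N)=o(\sqrt{\log N})$. The lower bound thus covers every choice allowed there. The choice $d(N)=\lceil\log N/\log\log N\rceil$ satisfies both conditions of Theorem \ref{main}.
\end{rmk}

Null laws may have arbitrarily heavy tails, so we supplement our test statistics with a check on the size of the observations. Put $\rho(x,u)=\max(1,|x|,|u|)$.

\begin{lem}\label{test}
Let $h$ be a Borel function with $|h|\le L\rho^r$, where $L>0$ and $r\ge1$ is an integer. Assume that $\E h(X,U)\le0$ under every compactly supported null law. Put
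$$\mu=9^r\big(16^r+\E Z^{2r}+\E W^{2r}\big),\qquad B=\frac{4\mu}{\alpha},\qquad \Delta_n=17\cdot4^rL\sqrt{\frac{\mu}{\alpha^3n}} .$$
For every $n$, the test which rejects when
\begin{equation}\label{rule}
\frac1n\sum_{s=1}^n h(X_s,U_s)\ge\frac{\Delta_n}2\qquad{\rm and}\qquad\frac1n\sum_{s=1}^n\rho(X_s,U_s)^{2r}\le B
\end{equation}
has level at most $\alpha$ under every null law, and power at least $1-\alpha$ under every alternative such that $\E h(X,U)\ge\Delta_n$.
\end{lem}
\textbf{Proof}
Put $m=2r$. The function $\rho$ is even and subadditive, and $\E(3+\rho(Z,W))^m\le\mu$. Under an alternative we therefore have $\E\rho(X,U)^m\le\mu$ and $\E h^2\le L^2\mu$. If $\E h\ge\Delta_n$, the inequalities of Markov and Chebyshev bound the probability that (\ref{rule}) fails by $\alpha/4+4L^2\mu/(n\Delta_n^2)\le\alpha$.

Consider now a null law. Let $\tilde Y$ and $\tilde V$ be the projections of $Y$ and $V$ on $[-R,R]$, where $R=2(nB)^{1/m}$. Then $(\tilde Y,\tilde V)$ has a compactly supported null law. Outside an event of probability at most $\alpha/4$ we have $n^{-1}\sum\rho(Z_s,W_s)^m\le B$. If this holds and the test rejects, Minkowski's inequality gives $n^{-1}\sum\rho(Y_s,V_s)^m\le2^mB$. In particular no latent value is changed by the projection, and the two events
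$$\mathcal A_1=\Big\{\frac1n\sum\rho(\tilde Y_s,\tilde V_s)^m\le2^mB\Big\},\qquad
\mathcal A_2=\Big\{\frac1n\sum h(\tilde Y_s+Z_s,\tilde V_s+W_s)\ge\frac{\Delta_n}2\Big\}$$
both occur. It suffices to show that one of them has probability at most $\alpha/2$.

Let $\beta=\E\rho(\tilde Y,\tilde V)^m$. The variance of $\rho(\tilde Y,\tilde V)^m$ is at most $2^mnB\beta$. If $\beta\ge2^{m+3}B/\alpha$, then $2^mB\le\beta/2$ and Chebyshev's inequality gives $\P(\mathcal A_1)\le2^{m+2}B/\beta\le\alpha/2$. Otherwise $h(\tilde Y+Z,\tilde V+W)$, whose mean is nonpositive, has second moment at most $2^mL^2(\beta+\mu)\le33\cdot16^rL^2\mu/\alpha^2$. Then $\P(\mathcal A_2)\le132\alpha/289\le\alpha/2$.
\cqfd

\section{Mixed moment approach}

In this section the noises need not be Gaussian. If a function $c$ satisfies $c(y,v)\le f(y)-f(v)$ for some continuous $f$, then $\E c(Y,V)\le0$ under every compactly supported null law. Only $c$ has to be estimated in order to test this inequality. We look for a function $c$ which is easy to estimate, a function $f$ which is not, and many cases of equality.

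Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and let $\sg(v)$ be $1$ for $v\ge0$ and $-1$ for $v<0$. The index $b\in\{1,2\}$ will be the number of contaminated samples. We put
$$\begin{array}{ll}
f_1(t)=|t|,&\qquad c_1(y,v)=-y\,\sg(v)-|v|,\\[2pt]
f_2(t)=t_+^2,&\qquad c_2(y,v)=y^2-A(y,-v),
\end{array}$$
where $A$ is the symmetric polynomial of degree $18$ defined by
$$q=\frac{(y+1)(w+1)}4,\qquad \Theta=(y+w-3)^2-yw,\qquad\Gamma=(1-q)^2+q^2\Theta,$$
$$A(y,w)=(y^2+w^2)(1+4q+68q^2)\,\Gamma^2 .$$

\begin{lem}\label{ineq}
For $b=1,2$ and all $(y,v)\in\R^2$,
\begin{equation}\label{sub}
c_b(y,v)\le f_b(y)-f_b(v).
\end{equation}
Moreover, for all $a,a'\in I$ there is a chain $a=t_0,t_1,\dots,t_\ell=a'$ in $I$, with $1\le\ell\le5$ and depending measurably on $(a,a')$, such that equality holds in (\ref{sub}) at each $(t_i,t_{i+1})$.
\end{lem}
\textbf{Proof}
For $b=1$ the inequality is clear, with equality if $y\ge0>v$ or $y\le0\le v$. One goes from $a$ to $a'$ directly or through one of the points $\pm1$.

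For $b=2$ put $w=-v$. Then (\ref{sub}) reads
\begin{equation}\label{A}
A(y,w)\ge y_-^2+w_-^2 .
\end{equation}
Since $1+4q+68q^2=(1+2q)^2+64q^2$, we have $A\ge0$, which settles the case $y,w\ge0$. By symmetry we may assume $y<0$. Then $\Theta\ge9$ if $w\le0$, $\Theta\ge1$ if $0\le w\le2$, and $\Theta\ge2|y|$ if $w\ge2$. In all three cases
$$\Theta\ge0\qquad{\rm and}\qquad(y^2+w^2)\Theta^2\ge y_-^2+w_-^2 .$$
If $|q|\ge1/2$, then $1+4q+68q^2\ge16$ and $\Gamma\ge\Theta/4$, and (\ref{A}) follows. If $|q|\le1/2$, then
$$(1-q)^{-4}\le1+4q+q^2\sum_{j\ge2}\binom{j+3}{3}2^{2-j}=1+4q+52q^2 .$$
As $\Gamma\ge(1-q)^2$, we get $A\ge y^2+w^2$, and (\ref{A}) follows again.

We turn to the cases of equality. When $q=0$ we have $A=y^2+w^2$. Hence equality holds in (\ref{sub}) at $(y,1)$ for $y\le0$ and at $(-1,v)$ for $v\ge0$. It also holds at $(y,-w)$ whenever $y,w\ge0$ and $\Gamma(y,w)=0$, in particular at $(1,-1)$.

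Fix $t\in[0,3]$ and let $w_t=(3-t)/(1+t)\in[0,3]$. At $(t,w_t)$ we have $q=1$, that is, $t+w_t-3=-tw_t$. Therefore
$$\Gamma(t,w_t)=tw_t(tw_t-1)=-tw_t\frac{(1-t)^2}{1+t}\le0,\qquad{\rm while}\qquad\Gamma(t,0)\ge0 .$$
So $\Gamma(t,\cdot)$ has a smallest root $\omega(t)$ in $[0,3]$. The function $\omega$ is lower semicontinuous, hence measurable. Since $\Gamma$ is symmetric, equality holds in (\ref{sub}) at $(t,-\omega(t))$ and at $(\omega(t),-t)$. The required chain is
$$a,\quad-\omega(a),\quad1,\quad-1,\quad\omega(-a'),\quad a',$$
where the second term is omitted if $a\le0$ and the fifth is omitted if $a'\ge0$.
\cqfd

The next lemma is the dual form of Bernstein's classical lower bound for the polynomial approximation of $|t|$ and $t|t|$. We include a short proof.

\begin{lem}\label{match}
For $b=1,2$ and $k\ge1$ there are laws $F_0$ and $G_0$ on $I$ with the same first $k$ moments and $\int f_b\,d(F_0-G_0)\ge2/(3\pi k^b)$.
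\end{lem}
\textbf{Proof}
Let $K(\theta)=\sum_{|j|<k}\lambda_j\cos j\theta$, with $\lambda_j=1-|j|/k$, be the Fej\'er kernel. It is nonnegative with mean $1$, and $\sum_{j\ {\rm even}}\lambda_j=(K(0)+K(\pi))/2\ge k/2$. Put
\begin{eqnarray*}
\psi_1(\theta)&=&-K(\theta)\cos2k\theta\ =\ -\sum_{|j|<k}\lambda_j\cos(2k+j)\theta,\\
\psi_2(\theta)&=&-K(\theta)\sin(2k+1)\theta\ =\ -\sum_{|j|<k}\lambda_j\sin(2k+1+j)\theta .
\end{eqnarray*}
All frequencies lie in $(k,3k]$. The image $\nu$ of $\psi_b(\theta)\,d\theta/(2\pi)$ on $[0,2\pi]$ under $\theta\mapsto3\sin\theta$ thus annihilates the polynomials of degree at most $k$, and $|\nu|(I)\le1$. The Fourier expansions
\begin{eqnarray*}
f_1(3\sin\theta)&=&\frac6\pi-\frac{12}\pi\sum_{m=2,4,\dots}\frac{\cos m\theta}{m^2-1},\\
f_2(3\sin\theta)&=&\frac92\sin^2\theta-\frac{36}\pi\sum_{m=1,3,\dots}\frac{\sin m\theta}{m(m^2-4)}
\end{eqnarray*}
show that $\int f_b\,d\nu$ is at least $\frac k2\cdot\frac6{\pi(3k)^2}$ for $b=1$ and at least $\frac k2\cdot\frac{18}{\pi(3k)^3}$ for $b=2$. Both bounds equal $1/(3\pi k^b)$. The positive and negative parts of $\nu$ have the same mass, which lies in $(0,1/2]$. Normalizing them gives $F_0$ and $G_0$.
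\cqfd

\begin{thm}\label{example}
Let $Z$ and $W$ be any noises with known moments, and let $b=2$, or let $b=1$ and $W=0$. For every $n$ there is a test on $n$ pairs, using only the first $36$ moments of the noises, with level at most $\alpha$ under every null law and with the following property. For every $k\ge1$ there is an alternative $\gamma_k$, not depending on $n$ or on the noises, whose marginals have the same first $k$ moments and against which the power is at least $1-\alpha$ as soon as $n\ge Ck^{2b}$.
\end{thm}
\textbf{Proof}
For $b=1$ put $h(x,u)=c_1(x-\E Z,u)$ and $r=1$. For $b=2$ let $h$ be obtained from $c_2$ by replacing each monomial $y^iv^j$ with $P_i(x)Q_j(u)$, and put $r=18$. By independence, $\E h(X,U)=\E c_b(Y,V)$ for every compactly supported latent law. By (\ref{sub}), Lemma \ref{test} applies. We use the test (\ref{rule}), for which $\Delta_n=C/\sqrt n$.

Draw $a$ from $F_0$ and $a'$ from $G_0$ independently, with $F_0$ and $G_0$ as in Lemma \ref{match}, and join them by the chain of Lemma \ref{ineq}. Define a probability on $I^2$ by
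$$\gamma_k(\mathcal B)=\frac1{\E(\ell)}\ \E\sum_{i=0}^{\ell-1}\mathbf 1\{(t_i,t_{i+1})\in\mathcal B\}.$$
The intermediate points of a chain contribute equally to both marginals, so $F-G=(F_0-G_0)/\E(\ell)$ and the first $k$ moments agree. Since (\ref{sub}) is an equality $\gamma_k$-almost surely,
$$\E h(X,U)=\int f_b\,d(F-G)\ge\frac2{15\pi k^b}.$$
In particular $F\ne G$. The right side is at least $\Delta_n$ when $n\ge Ck^{2b}$.
\cqfd

\section{Data driven approach and independent samples}

From now on the noises are those of Theorem \ref{main}. In Sections 4.1 and 4.2 we assume $\sigma>0$, and we put $b=1$ if $\tau=0$ and $b=2$ if $\tau>0$.

\subsection{The case where $k$ moments coincide.}

Part (i) of the following theorem is the standard moment matching bound (see for instance Cai and Low, 2011). Part (ii) shows that the data driven test cannot escape it, whatever the dependence within pairs.

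\begin{thm}\label{blind}
(i) For $k$ large enough, every alternative $\gamma$ whose marginals have the same first $k$ moments satisfies $\nind(\gamma)\ge k^{k/3}$.

(ii) Let $d(N)=o(\log N)$. For each $N$, let the latent pairs have a law on $I^2$, possibly depending on $N$, whose marginals have the same first $k=k(N)$ moments, where $N\le k^{k/3}$. Then $T_N(S_N)$ converges in distribution to $\chi^2_1$ as $N\to\infty$.
\end{thm}
\textbf{Proof}
Let $H_j$ be the monic Hermite polynomials, orthogonal for the standard normal law, and put
$$\varepsilon_k^2=4\sum_{j>k}\frac{(6/\sigma)^{2j}}{j!}.$$
Then $\varepsilon_k\le C^kk^{-k/2}$, so that $k^{k/3}\varepsilon_k\to0$.

(i) The density of $t+Z$ with respect to the law of $Z$ is $\sum_jt^jH_j(x/\sigma)/(\sigma^jj!)$. By orthogonality and the Cauchy--Schwarz inequality, the total variation distance between the laws of $Y+Z$ and $V+Z$ is at most
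$$\Big(\sum_{j>k}\frac{\big(\int t^j\,d(F-G)\big)^2}{\sigma^{2j}j!}\Big)^{1/2}\le\varepsilon_k .$$
A test which separates $F\otimes G$ from $G\otimes G$ with samples of size $N$ must therefore satisfy $1-2\alpha\le N\varepsilon_k$.

(ii) Write $d=d(N)$. We first show that every nonconstant polynomial $p$ of degree at most $d$ satisfies $\|D_p\|_2>0$ and
\begin{equation}\label{two}
\|D_p\|_4\le C^d\|D_p\|_2,\qquad|\E(D_p)|\le\varepsilon_k\|D_p\|_2 .
\end{equation}
With $P=\sum p_iP_i$, Gaussian integration by parts gives
$$P(y+Z)-p(y)=\sum_{j=1}^da_j(y)\frac{H_j(Z/\sigma)}{\sqrt{j!}},\qquad a_j(y)=\frac{\sigma^jp^{(j)}(y)}{\sqrt{j!}} .$$
Thus $P(y+Z)$ has variance $|a(y)|^2>0$, where $|\cdot|$ is the Euclidean norm. As $\tau\le\sigma$, the variance of $Q(v+W)$, with $Q=\sum p_iQ_i$, is at most $|a(v)|^2$. Let $y_0$ minimize $|a|$ on $I$. Conditioning on $(Y,V,W)$ gives $\|D_p\|_2\ge|a(y_0)|$. Since $a_j'=\sqrt{j+1}\,a_{j+1}/\sigma$ and $a_{d+1}=0$, Gronwall's lemma gives $\max_I|a|\le e^{6\sqrt d/\sigma}|a(y_0)|$. Now decompose
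$$D_p=\big(P(X)-p(Y)\big)-\big(Q(U)-p(V)\big)+\big(p(Y)-p(V)\big).$$
For a polynomial of degree at most $d$ in a Gaussian variable, the $L^4$ norm is at most $3^{d/2}$ times the $L^2$ norm (Janson, 1997, Chapter 5). We apply this to the first two terms, conditionally on $(Y,V)$, and we use $|p'|\le|a|/\sigma$ for the third. We obtain $\|D_p\|_4\le(2\cdot3^{d/2}+6/\sigma)\max_I|a|$, which proves the first part of (\ref{two}). The second follows from Taylor's formula at $y_0$:
$$|\E(D_p)|=\Big|\sum_{j>k}\frac{p^{(j)}(y_0)}{j!}\int(t-y_0)^j\,d(F-G)\Big|\le\sum_{j>k}|a_j(y_0)|\frac{2\cdot6^j}{\sigma^j\sqrt{j!}}\le\varepsilon_k|a(y_0)| .$$

Let $\xi_1,\dots,\xi_d$ be obtained from the variables $P_i(X)-Q_i(U)$ by Gram--Schmidt orthonormalization in $L^2$. By (\ref{T}), the statistics $T_N(j)$ may be computed from the $\xi_i$. By (\ref{two}), applied to unit linear combinations of the $\xi_i$, we have $\|\xi_i\|_4\le C^d$ and $\sum_i(\E\xi_i)^2\le\varepsilon_k^2$. The expected squared Frobenius distance between the empirical second moment matrix of the $\xi_i$ and the identity is at most $d^2C^{4d}/N\to0$. Hence, with probability tending to one,
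$$T_N(j)\le2|J(j)|^2\quad\mbox{for all }j\le d,\qquad{\rm where}\quad J(j)=\frac1{\sqrt N}\sum_{s=1}^N(\xi_{1,s},\dots,\xi_{j,s}).$$
Moreover $\E|J(j)|^2\le j+N\varepsilon_k^2\le j+1$ for large $N$.

If $S_N=j$ then $T_N(j)\ge(j-1)\log N$. On the event above, $2^l<S_N\le2^{l+1}$ therefore implies $|J(\min(2^{l+1},d))|^2\ge2^{l-1}\log N$. By Markov's inequality this has probability at most $6/\log N$ for each $l\ge0$. There are at most $1+\log_2d$ values of $l$ to consider, so $\P(S_N=1)\to1$. Finally $\E\xi_1^2=1$, $\sqrt N\,\E\xi_1\to0$, and $\|\xi_1\|_4\le C$ by (\ref{two}) with $d=1$. Lyapunov's theorem and Chebyshev's inequality show that $T_N(1)$ converges in distribution to $\chi_1^2$.
\cqfd

\begin{rmk}
Part (ii) applies in particular to null laws on $I^2$. Under these laws the data driven test therefore has asymptotic level $\alpha$ for every $d(N)=o(\log N)$.
\end{rmk}

\subsection{The case where $n$ pairs suffice.}

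We now show that no other use of the pairs does essentially better than Theorem \ref{example}. The next lemma combines Ilmanen's insertion lemma with Jackson's theorem. The argument by a convex envelope is taken from Fathi and Zavidovique (2010).

\begin{lem}\label{insert}
Let $f\le f^*$ be continuous on $I$, with $f(t)+Mt^2/2$ convex and $f^*(t)-Mt^2/2$ concave for some $M>0$. For every $k\ge2$ there is a polynomial $p$ of degree at most $k$ such that
$$f-CM/k^2\le p\le f^*+CM/k^2\qquad\mbox{on }I .$$
\end{lem}
\textbf{Proof}
Let $\Psi$ be the greatest convex minorant of $\Psi^*=f^*+Mt^2/2$ on $I$. It is continuous, and $g=\Psi-Mt^2/2$ satisfies $f\le g\le f^*$. Let $t_0$ be an interior point. If $\Psi(t_0)<\Psi^*(t_0)$, then $\Psi$ is affine near $t_0$. Otherwise $\Psi-Mt^2$ is touched from above at $t_0$ by the concave function $f^*-Mt^2/2$. In both cases $\Psi-Mt^2$ lies, near $t_0$, below an affine function which touches it at $t_0$.

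A continuous function with this property is concave. Indeed, if it were not, subtracting a chord would give a function which vanishes at the ends of a subinterval and has a negative minimum inside. At the leftmost minimizer the touching line would be horizontal, so the function would be locally constant, a contradiction.

Thus $g+Mt^2/2$ is convex and $g-Mt^2/2$ is concave, so $g$ has an $M$-Lipschitz derivative. By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), such a function is within $CM/k^2$ of a polynomial of degree at most $k$, uniformly on $I$.
\cqfd

\begin{thm}\label{converse}
Let $n\ge2$ and let $\gamma$ be an alternative with $\np(\gamma)\le n$. Then there is a polynomial $p$ such that
\begin{equation}\label{witness}
\deg p\le Cn^{1/(2b)},\qquad\sup_I|p|\le1,\qquad\int p\,d(F-G)\ge n^{-1/b}/C .
\end{equation}
Consequently $\nind(\gamma)\le\exp(Cn^{1/(2b)}\log n)$. The same bound holds for $\ndd(\gamma)$ if $d(N)\ge\log N/\log\log N$ for $N\ge3$.
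\end{thm}
\textbf{Proof}
For a null law $\gamma'$, let ${\rm KL}(\gamma,\gamma')$ be the Kullback--Leibler divergence between the laws of one observed pair under $\gamma$ and under $\gamma'$. Pinsker's inequality and $\np(\gamma)\le n$ give
\begin{equation}\label{KL}
{\rm KL}(\gamma,\gamma')\ge\delta^2,\qquad{\rm where}\quad\delta=(1-2\alpha)/\sqrt n .
\end{equation}
We first deduce that there are $f$ and $f^*$ as in Lemma \ref{insert}, with $M$, $\sup|f|$ and $\sup|f^*|$ at most $C$, such that
\begin{equation}\label{gap}
\int f\,dF-\int f^*\,dG\ge n^{-1/b}/C .
\end{equation}

\emph{Two contaminated samples.} Let $\varphi$ be the density of $(Z,W)$ and put
$$\Phi_{y,v}(x,u)=\varphi(x-y,u-v),\qquad\kappa(x,u)=\varphi(|x|+3,|u|+3).$$
Let $\mathcal H$ be the Hilbert space $L^2(dx\,du/\kappa)$. For $(y,v)$ in a bounded neighborhood of $I^2$, the function $\Phi_{y,v}$ and its first two derivatives in $(y,v)$ are bounded by $C\varphi(x,u)e^{C(|x|+|u|)}$, which belongs to $\mathcal H$. Hence, for each unit vector $\eta\in\mathcal H$, the function $(y,v)\mapsto\langle\eta,\Phi_{y,v}\rangle$ is twice continuously differentiable. On $I^2$ it is bounded, together with its first two derivatives, by a constant $M$ which does not depend on $\eta$.

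Under a law $\gamma'$ on $I^2$ the observed pair has density $\Phi_{\gamma'}=\int\Phi_{y,v}\,d\gamma'\ge\kappa$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get from (\ref{KL}) that $\|\Phi_\gamma-\Phi_{\gamma'}\|_{\mathcal H}\ge\delta$ for all null laws $\gamma'$ on $I^2$. These $\Phi_{\gamma'}$ form a convex set. Projecting $\Phi_\gamma$ on its closure gives a unit vector $\eta$ such that $\langle\eta,\Phi_\gamma-\Phi_{\gamma'}\rangle\ge\delta$ for all of them. The function
$$c(y,v)=\langle\eta,\Phi_{y,v}\rangle-\sup_{\gamma'}\,\langle\eta,\Phi_{\gamma'}\rangle$$
then satisfies $|c|\le2M$ on $I^2$, $\int c\,d\gamma\ge\delta$, and $\int c\,d\gamma'\le0$ for all null laws on $I^2$.

If $t_0,\dots,t_\ell=t_0$ is a cycle in $I$, the uniform law on the points $(t_i,t_{i+1})$ is a null law. So the sum of $c$ along any cycle is nonpositive. As in the construction of a potential by Rockafellar (1966), put
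$$f(y)=\sup\Big\{\sum_{i=0}^{\ell-1}c(t_i,t_{i+1}):\ \ell\ge1,\ t_i\in I,\ t_0=y,\ t_\ell=0\Big\},$$
$$f^*(v)=\inf_{y\in I}\big(f(y)-c(y,v)\big).$$
The one-step chain gives $f(y)\ge c(y,0)$, and closing a chain into a cycle gives $f(y)\le-c(0,y)$. Hence $|f|\le2M$ and $|f^*|\le4M$. Adding a first step to a chain gives $c(y,v)+f(v)\le f(y)$, that is, $f\le f^*$. The function $f$ is a supremum of functions $c(\cdot,t)+{\rm const}$, so it is Lipschitz and $f+Mt^2/2$ is convex. In the same way $f^*$ is Lipschitz and $f^*-Mt^2/2$ is concave. Integrating $c(y,v)\le f(y)-f^*(v)$ with respect to $\gamma$ gives (\ref{gap}).

\emph{One contaminated sample.} Let $\mathcal W_2$ be the quadratic Wasserstein distance between $F$ and $G$. Construct $(Y,V,Y')$, independent of $Z$, so that $(Y,V)$ has law $\gamma$, $Y'$ has law $G$ and $\E(Y-Y')^2=\mathcal W_2^2$. The law $\gamma'$ of $(Y',V)$ is a null law. By convexity of the divergence, ${\rm KL}(\gamma,\gamma')\le\mathcal W_2^2/(2\sigma^2)$. Thus $\mathcal W_2^2\ge2\sigma^2\delta^2$.

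What remains is a version of the comparison between Wasserstein and Zolotarev distances (Rio, 2009; see also Bo{\l}botowski and Bouchitt\'e, 2025). By Kantorovich duality (Villani, 2009, Theorem 5.10) there are continuous $g_1$ and $g_2$ on $I$ with $g_1(y)-g_2(v)\le(y-v)^2$ and $\int g_1\,dF-\int g_2\,dG=\mathcal W_2^2$. We may assume $\max g_1=0$, and then $-36\le\min g_2\le0$. Put
$$f(t)=\max_{y\in I}\big(g_1(y)-2(y-t)^2\big),\qquad f^*(t)=\min_{v\in I}\big(g_2(v)+2(t-v)^2\big).$$
Since $(y-v)^2\le2(y-t)^2+2(t-v)^2$, we have $g_1\le f\le f^*\le g_2$. The functions $f$ and $f^*$ are bounded by $72$ and satisfy the assumptions of Lemma \ref{insert} with $M=4$. This gives (\ref{gap}).

\emph{Conclusion.} Apply Lemma \ref{insert} with $k=\lceil Cn^{1/(2b)}\rceil$, where $C$ is so large that the approximation costs at most half of the right side of (\ref{gap}). Dividing the polynomial by a constant gives (\ref{witness}). Denote by $\Delta=n^{-1/b}/C$ the lower bound in (\ref{witness}).

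Write $D_p=h(X,U)$. Expanding $p$ in Chebyshev polynomials on $[-1,1]$ gives $\sum|p_j|\le C^k$. Also $P_j(x)=\E(x+\sqrt{-1}\,Z)^j$, and similarly for $Q_j$. So $h$ satisfies the assumptions of Lemma \ref{test} with $r=k$, $L=(Ck)^k$ and $\mu\le(Ck)^k$. Its expectation is at least $\Delta$, both under $\gamma$ and under $F\otimes G$. Let $N\ge\exp(C'n^{1/(2b)}\log n)$. If the constant $C'$ is large enough, then
$$\Delta_N\le\Delta,\qquad\sqrt N\ge\frac{8L^2\mu}{\alpha\Delta^2},\qquad k\le\frac{\log N}{\log\log N}.$$
The first inequality and Lemma \ref{test}, applied to product laws, give $\nind(\gamma)\le N$.

Under $\gamma$ we have $\E(D_p^2)\le L^2\mu$. By the second inequality and those of Chebyshev and Markov, with probability at least $1-\alpha$,
$$\frac1N\sum_sD_{p,s}\ge\frac\Delta2\qquad{\rm and}\qquad\frac1N\sum_sD_{p,s}^2\le\frac{2L^2\mu}\alpha .$$
On this event (\ref{T}) gives $T_N(k)\ge N\alpha\Delta^2/(8L^2\mu)\ge\sqrt N$. As $k\le d(N)$, the definition of $S_N$ yields
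$$T_N(S_N)\ge T_N(k)-k\log N\ge\sqrt N-(\log N)^2 ,$$
which exceeds the critical value when $C'$ is large.
\cqfd

\begin{rmk}
By Theorems \ref{example} and \ref{converse}, the largest number of initial moments that the marginals can share, for an alternative detectable with $n$ pairs in Gaussian noise, is of order $n^{1/(2b)}$. With independent samples of size $n$ it is $O(\log n/\log\log n)$, by Theorem \ref{blind}.
\end{rmk}

\subsection{Proof of Theorem \ref{main}.}

Let first $\sigma>0$. The upper bounds are given by Theorem \ref{converse}. For the lower bounds take $k=\lfloor(n/C)^{1/(2b)}\rfloor$, with $C$ as in Theorem \ref{example}, so that $\np(\gamma_k)\le n$. For large $n$, Theorem \ref{blind}(i) gives $\nind(\gamma_k)\ge k^{k/3}$. By Theorem \ref{blind}(ii), the power of the data driven test under $\gamma_k$ at $N=\lfloor k^{k/3}\rfloor$ tends to $\alpha<1-\alpha$, so $\ndd(\gamma_k)\ge k^{k/3}$ as well. It remains to note that $k\log k\asymp n^{1/(2b)}\log n$.

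Let now $\sigma=\tau=0$, let $\np(\gamma)\le n$, and let $\delta=F(\mathcal B)-G(\mathcal B)$ be the total variation distance between $F$ and $G$, attained at a set $\mathcal B$. Replace $Y$ by a variable $Y'$ of law $G$ with $\P(Y\ne Y')=\delta$. This gives a null law at distance at most $\delta$ from $\gamma$, so $n\delta\ge1-2\alpha$. Comparing the empirical mean of $\mathbf 1_{\mathcal B}(X)-\mathbf 1_{\mathcal B}(U)$ with $\delta/2$ gives $\nind(\gamma)\le\lceil4/(\alpha\delta^2)\rceil\le Cn^2$.

Conversely, let $\gamma$ give mass $\delta$ to $(1,0)$ and mass $(1-\delta)/2$ to each of $(0,0)$ and $(1,1)$. Fix $m$ with $2^{-m}\le\alpha$. In the manner of McNemar (1947), reject if at least $m$ pairs satisfy $X=1\ne U$ and none satisfies $X\ne1=U$. These two events have the same probability under any null law, so the level is at most $2^{-m}$. For $\delta=C/n$ with $C$ large the power is at least $1-\alpha$, so $\np(\gamma)\le n$. For $\delta\le1/2$ the $\chi^2$ divergence between $F$ and $G$ is at most $6\delta^2$. Pinsker's inequality, applied to $F\otimes G$ and $G\otimes G$, gives $\nind(\gamma)\ge(1-2\alpha)^2/(3\delta^2)$, which is of order $n^2$.
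\cqfd

\section{Discussion}

The hypothesis $F=G$ imposes equalities on marginal moments, but it also imposes inequalities on mixed moments. An inequality of low degree can be visibly violated while very many of the equalities hold. With two Gaussian noises, the alternatives $\gamma_k$ are detected with $Ck^4$ pairs, while a data driven comparison of $o(\log N)$ moments still has asymptotic power $\alpha$ with $N=\lfloor k^{k/3}\rfloor$ pairs. Theorem \ref{converse} shows that, for alternatives in a fixed square, this is the extreme case up to the constant in the exponent.

Two limitations should be kept in mind. First, Theorem \ref{main} describes a worst case. The laws $\gamma_k$ are carried by a few curves and our constants are very large, so the test of Theorem \ref{example} is not intended for small samples. Second, mixed moments can be estimated because $(Y,V)$, $Z$ and $W$ are mutually independent. The differences $P_i(X)-Q_i(U)$ remain centered under $H_0$ as soon as each noise is independent of its own latent variable, and in this respect Pommeret's test is more robust.

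Theorem \ref{example} holds for all noises with known moments, but the bounds of Section 4 use the Gaussian law. We have not determined the order of $\Lambda_{\rm ind}(n)$ for other noises, such as the Laplace law, nor the constants in the exponents of Theorem \ref{main}.

\section*{References}

\begin{description}
\item Bernard, P., 2007. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds. Annales Scientifiques de l'\'Ecole Normale Sup\'erieure 40, 445--452.
\item Bo{\l}botowski, K., Bouchitt\'e, G., 2025. Sharp inequalities between Zolotarev and Wasserstein distances in ${\rm P}_2(\R^d)$. arXiv:2511.00232.
\item Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. The Annals of Statistics 39, 1012--1041.
\item DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer.
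\item Fathi, A., Zavidovique, M., 2010. Ilmanen's lemma on insertion of $C^{1,1}$ functions. arXiv:1007.3463.
\item Ghattas, B., Pommeret, D., Reboul, L., Yao, A.F., 2011. Data driven smooth test for paired populations. Journal of Statistical Planning and Inference 141, 262--275.
\item Hang, D., Tang, Y., Wang, R., Wang, X., 2026. Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593.
\item Ilmanen, T., 1993. The level-set flow on a manifold. Proceedings of Symposia in Pure Mathematics 54, Part 1, 193--204.
\item Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.
\item Ledwina, T., 1994. Data-driven version of Neyman's smooth test of fit. Journal of the American Statistical Association 89, 1000--1005.
\item Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 221--253.
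\item McNemar, Q., 1947. Note on the sampling error of the difference between correlated proportions or percentages. Psychometrika 12, 153--157.
\item Neyman, J., 1937. Smooth test for goodness of fit. Skandinavisk Aktuarietidskrift 20, 149--199.
\item Pommeret, D., 2011. Comparing two contaminated samples. arXiv:1105.1536.
\item Pommeret, D., 2013. A two-sample test when data are contaminated. Statistical Methods and Applications, doi:10.1007/s10260-013-0235-6.
\item Rio, E., 2009. Upper bounds for minimal distances in the central limit theorem. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 45, 802--817.
\item Rockafellar, R.T., 1966. Characterization of the subdifferentials of convex functions. Pacific Journal of Mathematics 17, 497--510.
\item Villani, C., 2009. Optimal Transport: Old and New. Springer.
\item Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. The Annals of Statistics 48, 1981--2007.
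\item Zavidovique, M., 2010. Existence of $C^{1,1}$ critical subsolutions in discrete weak KAM theory. arXiv:1004.0086.
\end{description}

\end{document}
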